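# EXACT BLOCK MINIMIZATION IN THE LAGRANGIAN MATCHING DUAL OF SET PARTITIONING

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Nemhauser and Weber relaxed set partitioning to a weighted matching problem and showed that one Lagrange multiplier can be optimized exactly by reoptimizing one matching. We extend this to any block of $k$ multipliers, with deterministic bounds that depend on neither the size of the graph nor its weights. One method uses $O(k^4\log(k+1))$ reoptimizations and a number of further real arithmetic operations polynomial in $k$. A second uses at most $8k^2+1$ reoptimizations in the full graph, together with auxiliary matchings in a subgraph of degree at most $8k^2+1$. The quadratic order is best possible for deterministic methods that learn the weights only from the matchings returned. Both methods rest on a bound for the dimension spanned by optimal matchings when only a few edge-weights vary.

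## 1. INTRODUCTION

The subject of this paper is a dual bound for the set partitioning problem

$$(SP)\qquad \max\Big\{\sum_{j=1}^n d_jy_j:\ \sum_{j=1}^n a_{ij}y_j=1,\ i=1,\dots,m;\ \ y\in\{0,1\}^n\Big\},$$

with real $d_j$ and binary $a_{ij}$. Nemhauser and Weber [7] cut the columns into edges of a graph and dualized the equations that tie the edges of a column together. Their Theorem 1 gives the exact minimum of the dual function in one multiplier after a single reoptimization of the current matching. This count is the same for every graph and all weights. They also gave an example in which changing one multiplier at a time stalls above the dual optimum.

The natural remedy is to move $k$ multipliers together. We show that this can be done exactly and deterministically with a number of reoptimizations that is polynomial in $k$ and still independent of the graph and the weights. To our knowledge, the only earlier bounds in terms of $k$ alone were exponential. For deterministic methods that learn the weights only by reoptimizing, we determine the worst-case number up to a constant factor: it is $\Theta(k^2)$.

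The one-multiplier formula needs only the fact that the dual function has slopes $0$ and $\pm1$. For blocks this is not enough, since general convex functions with such slopes require exponentially many evaluations from a deterministic method. Our bounds come from an algebraic property of matchings.

## 2. BLOCKS OF MULTIPLIERS AND THEIR OPTIMAL MATCHINGS

As in [7], assume that column $j$ has an even number $2K_j\geq2$ of ones. This can be arranged, for instance, by duplicating every row. Regard the rows as nodes and split column $j$ into $K_j$ disjoint edges of weight $d_j/K_j$, with variables $x_{j1},\dots,x_{jK_j}$. The resulting graph has $m$ nodes and $N=\sum_jK_j$ edges, some possibly parallel. Then $(SP)$ becomes

$$(MS)\qquad \max\{cx:\ Mx=1,\ Sx=0,\ x\text{ binary}\},$$

where $M$ is the node-edge incidence matrix and $Sx=0$ consists of the equations $x_{jh}-x_{j,h+1}=0$. By a *matching* we always mean a perfect matching, identified with its incidence vector, and we assume that one exists. The dual problem is

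$$(LD)\qquad \min_\lambda F(\lambda),\qquad F(\lambda)=\max\{(c-\lambda S)x:\ x\text{ a matching}\}.$$

Let $\lambda^*$ be the current multiplier vector, let $w=c-\lambda^*S$, and let $x^0$ be a given optimal matching for $w$. A *block* is a set of $k\geq1$ rows of $S$, forming a submatrix $S_B$. Adding $\mu\in\mathbb R^k$ to the multipliers of the block gives the dual value

$$f(\mu)=\max\{wx+g(x)\mu:\ x\text{ a matching}\},\qquad g(x)=-S_Bx\in\{-1,0,1\}^k .$$

The *block problem* is to find a minimizer of $f$ or to determine that $f$ is unbounded below, in which case $(MS)$ is infeasible. When the block contains every row of $S$, this is $(LD)$.

A *reoptimization* at $\mu$ returns an optimal matching for the weights $w-\mu S_B$, along with its edge-weights, its value $f(\mu)$ and its slope $g(x)$. Ties may be broken arbitrarily. At most $2k$ edge-weights depend on $\mu$, so the sensitivity analysis of Weber [18] applies. Our proofs use only two properties of $S_B$: it has at most $2k$ nonzero columns, and the slopes lie in $\{-1,0,1\}^k$. Both persist in subgraphs.

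Let $\beta$ be a known number with $|wx|<\beta$ for all matchings, such as $1+\sum_e|w_e|$, and put

$$\varphi(\mu)=\max\{f(\mu),-\beta\}.$$

PROPOSITION 1: The function $\varphi$ attains its minimum. If $\min\varphi=-\beta$, then $f$ is unbounded below. Otherwise $\varphi=f$.

PROOF: Minimizing $\varphi$ is a feasible and bounded linear program. If $f$ is bounded below, then by linear programming duality its minimum is a convex combination of the numbers $wx$, and so exceeds $-\beta$. If $\min\varphi>-\beta$, the constant is never active. □

It therefore suffices to minimize $\varphi$.

We now describe the matchings that can arise. Let $P$ be a set of $p$ edges, and call $x\cap P$ the *trace* of a matching $x$. Number all edges $1,\dots,N$ in any way. For distinct $a,a'\in\mathbb Z^N$, write $a\succ a'$ if $wa>wa'$, or if $wa=wa'$ and $a_e<a'_e$ at the largest index $e$ where the vectors differ. This is a total order compatible with addition. For each trace $J$ that occurs, let $x^J$ be the largest matching with trace $J$ in this order. There may be $2^p$ such matchings.

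PROPOSITION 2: For every graph with a matching, all real weights and every numbering of the edges, the vectors $x^J$ span a linear space of dimension at most $2p^2+1$.

The proof combines two known ideas. Compressing the Tutte matrix [14] onto a few terminal nodes was used for unweighted problems by Wahlström [17] and by Assadi, Khanna, Li and Tannen [1]. Bounding the rank of leading exponents by a transcendence degree is standard in valuation theory and tropical geometry; see Bieri and Groves [2] and Speyer and Sturmfels [12].

PROOF: For each edge $e$, let $X_e$ be an indeterminate and let $u_e,v_e\in\mathbb R^m$ be the unit vectors of its ends. The Tutte matrix is

$$T=\sum_e X_e\,(u_ev_e^{\top}-v_eu_e^{\top}).$$

Its determinant is the square of its Pfaffian, and the Pfaffian has exactly one term $\pm\prod_{e\in x}X_e$ for each matching $x$. In particular $T$ is invertible over $\mathbb Q(X)$. Let $Q_J$ be the sum of the terms with trace $J$. The leading exponent of $Q_J$ under $\succ$ is $x^J$.

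For $e\in P$, replace $X_e$ by $Y_eX_e$, where the $Y_e$ are new indeterminates. This changes $T$ to $T+UDU^{\top}$. Here $U$ has the $2p$ columns $u_e,v_e$ for $e\in P$, and $D$ is block diagonal with blocks

$$(Y_e-1)X_e\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Put $W=U^{\top}T^{-1}U$. The matrix determinant lemma gives

$$\Big(\sum_JQ_J\prod_{e\in J}Y_e\Big)^2=\det T\cdot\det(I+DW).\tag{1}$$

On the left, the coefficient of $\prod_{e\in J}Y_e^2$ is $Q_J^2$. The matrix $W$ is skew-symmetric of order $2p$ and does not involve $Y$. By (1), every $Q_J^2$ lies in the field generated over $\mathbb Q$ by $\det T$, the $p(2p-1)$ entries of $W$ above the diagonal, and the $p$ indeterminates $X_e$, $e\in P$. This field has transcendence degree at most $2p^2+1$.

Suppose that $x^{J_1},\dots,x^{J_t}$ are linearly independent. The products $\prod_i(Q_{J_i}^2)^{\alpha_i}$, for nonnegative integer vectors $\alpha$, have the distinct leading exponents $2\sum_i\alpha_ix^{J_i}$. They are therefore linearly independent over $\mathbb Q$. Thus $Q_{J_1}^2,\dots,Q_{J_t}^2$ are algebraically independent, and $t\leq2p^2+1$. □

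From now on $P$ is the set of edges with a nonzero column in $S_B$, so the dimension is at most $8k^2+1$. Matchings with the same trace have the same slope. Hence, if a matching $x$ with trace $J$ is optimal at some $\mu$, then

$$wx=wx^J\quad\text{and}\quad g(x)=g(x^J).\tag{2}$$

## 3. OPTIMIZING THE DUAL OVER A BLOCK

Several general methods solve the block problem exactly. For integer weights one can use the cutting plane method of Vaidya [15] and round, but the bound on the number of reoptimizations grows with the logarithm of the weights. Frank and Tardos [4] remove the dependence on the weights at the price of a polynomial in $N$. Dadush, Végh and Zambelli [3] strengthen that result. Their algorithm solves the corresponding primal linear program with $O(N^3\log N)$ separation calls, for any real weights. Multidimensional parametric search, as in Norton, Plotkin and Tardos [9], gives time bounds that are strongly polynomial for fixed $k$ but exponential in $k$. Finally, $f$ has at most $3^k$ linear pieces, which can be tabulated; Michini and Wang [6] treat such tables for general lattice polytopes.

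The following bound is polynomial and involves only $k$. Arithmetic operations on real numbers, including comparisons and square roots, are counted at unit cost.

THEOREM 1: For every graph with a matching and all real weights, the block problem for $k$ multipliers can be solved exactly by a deterministic method that uses $O(k^4\log(k+1))$ reoptimizations and $k^{O(1)}$ other arithmetic operations. Apart from $\beta$, the method needs only the values and slopes of the matchings returned.

The method and its proof are given in the Appendix. It works in rounds, each of which greatly reduces the gap between an upper and a lower bound. Proposition 2 implies that only $O(k^2)$ such reductions can occur before the gap is zero.

Fewer reoptimizations are needed if we use the edges of the returned matchings as well as their values. For an edge set $H$ containing $x^0$, define $f_H$ and $\varphi_H$ like $f$ and $\varphi$, using only the matchings contained in $H$. Start with $H=x^0$ and repeat the following steps.

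(a) Find a minimizer $\mu$ of $\varphi_H$.

(b) Reoptimize at $\mu$ in the full graph. If $\varphi(\mu)=\varphi_H(\mu)$, stop. Otherwise add the edges of the returned matching to $H$.

Working in a sparse subgraph and checking against the full graph is a familiar device; see Grötschel and Holland [5]. The contribution here is the bound on the number of checks.

THEOREM 2: This procedure stops at a minimizer of $\varphi$ after at most $8k^2+1$ reoptimizations in the full graph, however ties are broken. Throughout, $H$ has maximum degree at most $8k^2+1$. All executions of (a) together can be carried out with $O(k^6\log(k+1))$ matching computations within $H$ and $k^{O(1)}$ other arithmetic operations.

PROOF: Since $\varphi_H\leq\varphi$, the point at which the procedure stops minimizes $\varphi$.

Suppose that matchings $x^1,\dots,x^t$ have been added, after reoptimizations at $\mu^1,\dots,\mu^t$. Let $H_i$ be the union of $x^0,\dots,x^i$, and let $J_i$ be the trace of $x^i$. For the analysis only, number the edges so that every $H_i$ is an initial segment.

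By (2), $x^i$ and $x^{J_i}$ have equal weight. If $x^{J_i}$ used an edge outside $H_i$, the highest-numbered edge on which they differ would belong to $x^{J_i}$. This would give $x^i\succ x^{J_i}$, contrary to the definition of $x^{J_i}$. Thus $x^{J_i}\subseteq H_i$.

For $i\geq1$, (2) also shows that $x^{J_i}$ is optimal at $\mu^i$. The procedure did not stop there, so $f(\mu^i)>f_{H_{i-1}}(\mu^i)$. Hence $x^{J_i}\not\subseteq H_{i-1}$.

Each of $x^{J_0},\dots,x^{J_t}$ therefore uses an edge that its predecessors do not, and these vectors are linearly independent. Proposition 2 gives $t+1\leq2p^2+1\leq8k^2+1$. This bounds the number of matchings whose union is $H$. It also bounds the number of reoptimizations, including the last. The final assertion follows by applying Theorem 1 to each subgraph $H$. □

This count uses only the fact that $p$ edge-weights vary. The bound of $2p^2+1$ reoptimizations in the full graph therefore holds for any number of side constraints with arbitrary real coefficients on $p$ edges. It also holds when $\mu$ is confined to a compact set, convex or not, if (a) minimizes $f_H$ over that set and (b) compares $f$ with $f_H$. We make no claim about the cost of (a) in these extensions.

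## 4. LOWER BOUNDS

We use an adversary in the manner of Nemirovski and Yudin [8].

PROPOSITION 3: Let $A\subseteq\mathbb R^k$ be a nonempty finite set of nonzero vectors with $A=-A$. Consider the functions $\max_{g\in A}(b_g+g\mu)$ with unknown $b_g\in(-1,1)$, where an evaluation at $\mu$ returns a maximizing pair $(g,b_g)$. Every deterministic method that finds a minimizer of each such function needs at least $|A|/2$ evaluations in the worst case.

PROOF: Call $g$ *revealed* once it has been returned, after which $b_g$ is fixed. The adversary keeps a point $(\gamma,z)\in\mathbb R\times\mathbb R^k$, initially zero, and provisionally sets $b_g=\gamma-gz$ for each unrevealed $g$. It maintains three conditions:

(i) all $b_g$ lie in $(-1,1)$;

(ii) $b_g+gz<\gamma$ for every revealed $g$;

(iii) each past answer is a maximizer at its query point, and is strictly better there than every unrevealed piece.

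These conditions survive sufficiently small changes of $(\gamma,z)$.

At a query $\mu$, the unrevealed pieces have the values $\gamma+g(\mu-z)$, which are distinct nonconstant affine functions of $(\gamma,z)$. Perturb $(\gamma,z)$ so that these values differ from each other and from those of the revealed pieces. Return a maximizer. If it was unrevealed, fix its $b_g$ and then increase $\gamma$ slightly. Conditions (i)–(iii) still hold.

After fewer than $|A|/2$ evaluations, some $g$ and $-g$ are both unrevealed. By (ii), the function has value $\gamma$ at $z$. At any $\mu$ its value is at least $\gamma+|g(\mu-z)|$. A final perturbation makes $g(\mu-z)\neq0$ at the point $\mu$ announced by the method, which is then not a minimizer. □

Taking $A=\{-1,0,1\}^k\setminus\{0\}$ gives the bound $(3^k-1)/2$. Thus Theorem 1 cannot be deduced from convexity and the form of the slopes alone. A smaller set $A$ can be realized by set partitioning.

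THEOREM 3: For each $k\geq2$ there is a set partitioning matrix with $4k+2$ rows and $k$ side constraints with the following property. A deterministic method that knows the matrix and $\beta$, but learns the objective only from the edge-weights of the optimal matchings it receives, needs at least $k(k-1)/2$ such matchings, counting $x^0$, to solve $(LD)$ in the worst case.

PROOF: Take rows $s,s'$ and $u_i,u_i',v_i,v_i'$ for $i=1,\dots,k$. For each $i$, include a column of weight zero on the four rows with index $i$, split into the edges $u_iu_i'$ and $v_iv_i'$. All other columns are single edges. The edges $su_i'$ and $s'v_i'$ have weight zero, and the edge $u_iv_j$, for $i\neq j$, has weight $b_{ij}\in(-1,1)$. Let $\lambda^*=0$ and $\beta=1$.

A matching joins $s$ to some $u_i'$ and $s'$ to some $v_j'$. It must then contain $u_hu_h'$ for $h\neq i$ and $v_hv_h'$ for $h\neq j$, and finally the edge $u_iv_j$. Matchings therefore correspond to ordered pairs $i\neq j$, and

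$$F(\lambda)=\max_{i\neq j}\,(b_{ij}+\lambda_i-\lambda_j).$$

Each returned matching reveals only the corresponding $b_{ij}$. Apply Proposition 3 to these $k(k-1)$ slopes. □

The procedure of Theorem 2 uses only the weights of returned edges, so its number of reoptimizations has optimal order among the methods of Theorem 3. The matchings in the example are linearly independent and have distinct traces on $2k$ edges. Hence the quadratic order in Proposition 2 is also best possible.

For $k=1$, the formula of [7] remains cheaper than either of our methods. We have not determined whether $O(k^2)$ reoptimizations suffice when all other work must be polynomial in $k$ alone, and we report no computational experiments.

## APPENDIX

PROOF OF THEOREM 1: Alternating approximate optimization with exact linear algebra follows [13] and [3]. The final count is a variant of a lemma of Goemans on geometrically decreasing sums, reported by Radzik [10].

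Put $\Delta=(k+1)!$ and $L=(k+2)!$, so that $L\geq3\Delta$ and $L\geq6k$. A square matrix of order at most $k+1$ with entries $0,\pm1$ has determinant at most $\Delta$ in absolute value. If it is nonsingular, the entries of its inverse obey the same bound. Distances are in the maximum norm, and balls are Euclidean.

A *piece* is a function $wx+g(x)\mu$ or the constant $-\beta$. Pieces and their maxima are $k$-Lipschitz. One reoptimization evaluates $\varphi$ and returns a piece attaining that value. A *flat* is a set

$$\Lambda=\{\mu\in\mathbb R^k:\ \mu_i=\theta_i\text{ for } i\notin I\},$$

where $I$ is the set of free coordinates. On $\Lambda$ we write a piece as $b+g\mu$, with $g$ and $\mu$ restricted to $I$, and call $b$ its *offset*.

We use three published results.

(A) *Proximity* [11, Theorem 10.5]. Suppose that $C$ has at most $k$ columns and that the inverses of its nonsingular square submatrices have entries at most $\Delta$ in absolute value. If $C\mu\leq a$ is solvable and $Cy\leq a+\sigma1$ with $\sigma\geq0$, then some solution lies within $k\Delta\sigma$ of $y$. Consequently, if $\psi$ is a maximum of pieces that is bounded below on $\Lambda$, each $y\in\Lambda$ lies within $L(\psi(y)-\min_\Lambda\psi)$ of a minimizer of $\psi$ on $\Lambda$.

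(B) *Cutting planes* [15]. Let a cube of radius $R$ in dimension at most $k$ and a number $0<\eta\leq R/2$ be given. There is a deterministic method that proposes $O(k\log(kR/\eta))$ points $y'$, receiving a nonzero vector $g'$ in reply to each. At the end, no ball of radius $\eta$ in the cube satisfies all the inequalities $g'(\mu-y')\leq0$. The number of arithmetic operations is polynomial in $k$ and $\log(R/\eta)$.

(C) *Linear programming* [13], with real data covered by [16]. A linear program whose matrix has entries $0,\pm1$ can be solved in a number of arithmetic operations polynomial in the dimensions of the matrix.

**The method.** We maintain a flat $\Lambda$ that contains a minimizer of $\varphi$, and a point $z\in\Lambda$ at which $\varphi$ has been evaluated. Let $\psi$ be the maximum of $-\beta$ and all pieces returned so far, and put

$$\ell=\min_\Lambda\psi,\qquad \delta=\varphi(z)-\ell .$$

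The value $\ell$ is computed by (C). It never decreases and never exceeds $\min\varphi$.

Initially $\Lambda=\mathbb R^k$ and $z=0$. If $\delta=0$, then $z$ is optimal and we stop. This is the case in particular when $I$ is empty. Otherwise we perform a *round*, with

$$\varepsilon=\delta/L^7,\qquad\tau=2L\varepsilon.$$

STEP 1: Apply (B) in $\Lambda$ to the cube with center $z$ and radius $2L\delta$, with $\eta=\varepsilon/k$. At each proposed point, evaluate $\varphi$ and reply with the restricted slope of the returned piece. If that slope is zero, the point minimizes $\varphi$ on $\Lambda$, hence everywhere, and we stop. This step takes $O(k\log L)=O(k^2\log(k+1))$ reoptimizations.

Let $y$ be the best proposed point, and let $\ell'$ be the minimum of the updated $\psi$ on $\Lambda$. We claim that

$$\varphi(y)\leq\ell'+\varepsilon.\tag{3}$$

Since $\psi(z)-\ell'\leq\delta$, (A) gives a minimizer of $\psi$ on $\Lambda$ within $L\delta$ of $z$. The ball of radius $\eta$ about it lies in the cube. By (B), this ball contains a point $\mu$ with $g'(\mu-y')>0$ for some proposed $y'$. Then

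$$\varphi(y)\leq\varphi(y')<\varphi(y')+g'(\mu-y')\leq\psi(\mu)\leq\ell'+k\eta,$$

which proves (3).

STEP 2: We build a list of pieces $b^j+g^j\mu$, $j=0,\dots,h$, whose rows $(g^j,1)$ are linearly independent. Start with the piece returned at $y$. While $h<|I|$, use Cramer's rule to find a nonzero integer vector $(v,v_0)$ orthogonal to these rows, with entries at most $\Delta$ in absolute value. Then $v\neq0$, and $g^jv=g^0v$ for every listed piece. Evaluate $\varphi$ at the two points $y\pm\tau v$ of $\Lambda$.

CASE 1: One of the returned slopes $g$ has $gv\neq g^0v$. Its row $(g,1)$ is independent of the listed rows. Append that piece and continue.

CASE 2: Both returned slopes satisfy $gv=g^0v$. The convex function $t\mapsto\varphi(y+tv)$ then has the same subgradient at $-\tau$ and $\tau$. It is therefore affine on $[-\tau,\tau]$, with the integer slope $g^0v$. If this slope were nonzero, (3) would give a value at most $\varphi(y)-\tau<\ell'$ at one end, which is impossible.

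Both ends thus have value $\varphi(y)\leq\min\varphi+\varepsilon$. By (A), each is within $L\varepsilon$ of a minimizer of $\varphi$ in $\Lambda$. Choose $i\in I$ with $v_i\neq0$. Since $\tau|v_i|\geq2L\varepsilon$, the $i$-th coordinates of these two minimizers lie on opposite sides of $y_i$. By convexity, some minimizer in $\Lambda$ has $i$-th coordinate $y_i$. Fix $\theta_i=y_i$ permanently, remove $i$ from $I$, set $z=y$, and end the round. The new gap is at most $\varepsilon$.

Step 2 takes at most $2k$ reoptimizations.

STEP 3: If the round has not ended, the list contains $|I|+1$ pieces. Let the new $z$ be the unique point of $\Lambda$ at which they have a common value $\zeta$. Evaluate $\varphi(z)$ and end the round.

Each listed piece agrees with $\varphi$ at a point within $\tau\Delta$ of $y$. Hence

$$0\leq\sigma_j:=\varphi(y)-b^j-g^jy\leq2k\tau\Delta .$$

The vector $(z-y,\ \varphi(y)-\zeta)$ solves the nonsingular system with rows $(g^j,1)$ and right-hand sides $\sigma_j$. Therefore

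$$\|z-y\|\leq(k+1)\Delta\cdot2k\tau\Delta\leq4L^3\varepsilon.$$

By (3), the new gap is at most $\varepsilon+4kL^3\varepsilon\leq L^4\varepsilon$.

Thus every completed round preserves a minimizer in $\Lambda$ and satisfies

$$\delta_{\rm new}\leq\delta/L^3.\tag{4}$$

**The number of rounds.** At most $k$ rounds end in Case 2. We show that the gap after Step 3 has a restricted form.

Let $\omega=(w,-\beta,\theta)\in\mathbb R^{N+1+k}$, where $\theta_i$ is the value at which coordinate $i$ is eventually fixed, or zero if it is never fixed. Put

$$Z=\operatorname{span}\{x^J\}\times\mathbb R^{k+1}.$$

By Proposition 2, $\dim Z\leq r:=8k^2+k+2$. By (2), the offset of any piece used by the method, on any flat of the run, is either $-\beta$ or

$$wx^J+\sum_{i\notin I}g_i(x^J)\,\theta_i .$$

Every such offset is therefore $\omega\xi$ for some $\xi\in Z$ with entries $0,\pm1$.

Consider the end of Step 3, and let $b+g\mu$ be the piece returned at $z$. Write $(g,0)=\sum_j\alpha_j(g^j,1)$. By Cramer's rule there is an integer $1\leq D_1\leq\Delta$ such that the $D_1\alpha_j$ are integers of absolute value at most $\Delta$. Since $\sum_j\alpha_j=0$ and $g^jz=\zeta-b^j$,

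$$\varphi(z)=b+gz=b-\sum_j\alpha_jb^j .$$

So $D_1\varphi(z)$ is an integer combination of offsets whose coefficients have absolute sum at most $(k+2)\Delta=L$.

By linear programming duality, $\ell$ is a convex combination of the offsets of the pieces of $\psi$. Its coefficients may be taken to be a basic solution of a system with at most $k+1$ rows, entries $0,\pm1$ and right-hand side $(0,1)$. They have a common denominator $1\leq D_2\leq\Delta$. Consequently

$$D_1D_2\,\delta=\omega\xi\quad\text{for an integer vector }\xi\in Z\text{ with }\|\xi\|\leq\Delta L+\Delta^2\leq L^2.\tag{5}$$

Suppose that $6r$ rounds end in Step 3 with positive gaps $\delta_1,\dots,\delta_{6r}$, in this order. Let $\xi^1,\dots,\xi^{6r}$ be the vectors given by (5). Then $\delta_j\leq\omega\xi^j\leq L^2\delta_j$, and (4) yields

$$\omega\xi^j\geq L\,\omega\xi^{j+1}>0 .$$

Consider the $L^{6r}$ vectors $\sum_ja_j\xi^j$ with $a_j\in\{0,\dots,L-1\}$. They are distinct, because in the product with $\omega$ the first differing coefficient outweighs all later ones.

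On the other hand, a vector of $Z$ is determined by a fixed set of at most $r$ coordinates. Each coordinate of these sums is an integer of absolute value at most $6r(L-1)L^2$, and so takes at most $12rL^3$ values. Hence $L^{6r}\leq(12rL^3)^r$, that is, $L^3\leq12r$. This contradicts

$$L^3\geq216k^3>132k^2\geq12r .$$

The method therefore stops within $k+6r=O(k^2)$ rounds and uses $O(k^4\log(k+1))$ reoptimizations. The same bound applies to the number of stored pieces, so by (B) and (C) all other work is polynomial in $k$. Proposition 1 converts the minimizer of $\varphi$ into a solution of the block problem. □
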